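\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\omd}{\mathrm{OMD}}
\newcommand{\oco}{\mathrm{OCO}}
\newcommand{\zerola}{\mathrm{0LA}}
\newcommand{\onela}{\mathrm{1LA}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Fenchel Duals at Every Time Scale:\\ Minimax Regret with Movement Costs in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $O(\log T)$, the minimax {\em drifting regret} of online convex optimization with movement costs. The Lipschitz constant of the costs, the movement of the algorithm and the drift of the adversary may be measured in three unrelated norms. The answer is the largest of $1+\log_2T$ ordinary regret values, taken from games with neither lookahead nor movement costs. The upper bound is an explicit reduction that couples one learner per time scale through Fenchel dual variables. It plays feasible points when the body is the unit ball of the cost norm; on other bodies it needs a slack comparable to the average regret. We also show that Online Mirror Descent ($\omd$), which is universal for ordinary regret, is {\em not} universal once movement is charged. For a certain movement norm on the $d$-dimensional cube, regret $O(\sqrt{dT})$ is achievable, while for large $T$ every regularizer gives $\Omega(d^{3/4}\sqrt T)$.
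\end{abstract}

\section{Introduction}
\label{sec:intro}

In online convex optimization ($\oco$), a decision maker picks a point in each of $T$ rounds and pays the value of a convex cost function at that point. Two versions of the problem have been studied at length. In online learning, the point is picked before the cost is seen ($0$-lookahead, or $\zerola$). Performance is measured by the regret against a comparator, which may be allowed to drift~\cite{zinkevich,zlz}. In competitive analysis, the cost is seen first ($1$-lookahead, or $\onela$), but the decision maker also pays for the distance it moves.

Blum and Burch~\cite{bb} and Buchbinder et al.~\cite{bcns} showed that the two versions are closely related in the experts setting. The latter authors asked for a similar unification for general $\oco$. Bera et al.~\cite{bera} proposed $\omd$ with a regularizer of bounded gradient as the common algorithm, and analyzed it through Fenchel duality. Their aim was to handle arbitrary norms. With movement costs, their proofs cover the simplex with $\ell_1$ movement and the Euclidean ball with $\ell_2$ movement.

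Without movement costs, arbitrary geometries are well understood. Srebro et al.~\cite{sst} proved that $\omd$ is {\em universal}: for any symmetric body and cost set, some regularizer gives nearly minimax regret. Gatmiry et al.~\cite{gsj} removed the logarithmic loss from the asymptotic rate.

With movement costs, the regret bounds we know of either use one norm for both the costs and the movement, or compare the two norms through worst-case constants (see e.g.~\cite{andrew,cgw,zjly,qiu}). For unrestricted convex costs and long horizons, the competitive ratio is $\Theta(d)$ in every norm~\cite{sellke,christianson}, so it does not distinguish between geometries. Mart\'inez-Rubio and Guzm\'an~\cite{mg} treat mismatched $\ell_p$ norms, for the different problem of chasing nested bodies.

There is no reason for the expensive directions of movement to be the directions in which the costs vary. This leaves two questions. In a general geometry, does the problem with movement costs reduce to ordinary online learning? And is $\omd$ still the right algorithm?

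\subsection{Our Contribution}

We answer the first question positively and the second negatively. Let the costs be $1$-Lipschitz in a norm $|\cdot|$, and let movement be charged in another norm $\|\cdot\|$. The comparator drifts by at most $L$ inside a convex body $K$. For $T=2^h$ and $0\le k\le h$, put
\[
A_k=\{g:\ |g|_\star\le 2^k,\ \|g\|_\star\le 1\}.
\]
Let $Z_k$ be the minimax drifting regret of ordinary online linear optimization with cost set $A_k$ and $T/2^k$ rounds. Our results are as follows.

\begin{itemize}
\item {\em $1$-lookahead.} The minimax regret $V$, movement included, satisfies
\begin{equation}\label{eq:main}
\max_{0\le k\le h}Z_k\ \le\ V\ \le\ 70\sum_{k=0}^hZ_k
\end{equation}
for every body and all norms (Theorem~\ref{thm:one}). The constant does not depend on the dimension. The logarithmic gap between $V$ and $\max_kZ_k$ does occur.

\item {\em $0$-lookahead.} The same characterization holds with one more term, the ordinary regret of the original problem (Theorem~\ref{thm:zero}).

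\item {\em Mirror descent is not universal.} On the cube, with a suitable movement norm, $\omd$ loses a factor $\Omega(d^{1/4})$ with every regularizer and step size. So does every algorithm that ignores the order of past costs. For $d$ of order $T^{2/3}$, algorithms of the latter kind have linear regret, although $O(T^{5/6})$ is achievable (Theorem~\ref{thm:sep}).
\end{itemize}

Two qualifications apply. First, \eqref{eq:main} characterizes additive regret. It yields competitive ratios (Section~\ref{sec:reg}), but we do not claim that these are optimal. Second, $V$ allows the algorithm to leave $K$. Our algorithm stays within distance $O(\sum_kZ_k/T)$ of $K$. If $K$ is the unit ball of $|\cdot|$, it can be kept inside $K$, with $90$ in place of $70$. For general bodies the upper bound is false without some slack (Appendix~\ref{app:examples}).

Several ingredients have precedents. Lower bounds by blocking are standard for switching problems~\cite{at,cylk}. Dyadic time scales were used for bandits with movement costs in~\cite{klm}. Our reduction was suggested by the dyadic martingale decomposition behind the Peligrad--Utev inequality~\cite{pu}, and it handles constraints in the spirit of~\cite{co}. The separation uses a Kashin subspace~\cite{kashin} and, for order-oblivious algorithms, the fingerprinting argument from differential privacy~\cite{dssuv}.

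\subsection{Organization}

Section~\ref{sec:prelim} sets up the games. Section~\ref{sec:zero} gives the lower bound and the basic reduction, and settles the $\zerola$ setting. Section~\ref{sec:one} treats the $\onela$ setting and the separation. The lower bound for $\omd$ with projections, and two examples showing the limits of~\eqref{eq:main}, are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

As in~\cite{bera}, $\circ$ denotes the inner product. The space $\R^d$ carries a {\bf cost norm} $|\cdot|$ and a {\bf movement norm} $\|\cdot\|$, with duals $|\cdot|_\star$ and $\|\cdot\|_\star$. The $\ell_p$-norms always carry a subscript. Let $C=\{c:|c|_\star\le1\}$.

The set $K$ is compact and convex, and contains the starting point $x_0=0$. We write $K_\eps$ for the set of points within $|\cdot|$-distance $\eps$ of $K$. Diameters are measured in $|\cdot|$. The horizon is $T=2^h$; other horizons can be padded with zero costs.

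Fix a metric $\rho$ on $K$ and a budget $L\ge0$. The {\bf drift} of a sequence $u_1,u_2,\ldots$ in $K$ is $\sum_{t\ge2}\rho(u_t,u_{t-1})$. The sequence is {\bf admissible} if its drift is at most $L$. Taking $\rho$ to be a norm gives drifting regret, the discrete metric gives shifting regret, and $L=0$ gives a fixed comparator. Deleting or repeating terms preserves admissibility.

The costs $f_t:\R^d\to\R$ are convex and $1$-Lipschitz in $|\cdot|$, so their subgradients lie in $C$. An algorithm picks $x_t$ before seeing $f_t$ in the $\zerola$ setting, and after seeing it in the $\onela$ setting. Its {\bf regret} is the supremum, over costs and admissible $u$, of
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\bigl[f_t(x_t)+\|x_t-x_{t-1}\|-f_t(u_t)\bigr].
\end{equation}
By convexity, replacing a randomized algorithm by its mean does not increase its expected cost on any fixed sequence. We therefore consider only deterministic algorithms.

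For a symmetric compact convex set $A$, the {\bf plain game} $(A,n)$ has $n$ rounds and no movement costs. In round $i$ a {\em learner} predicts $m_i\in\R^d$ and then receives $g_i\in A$. Its regret is the supremum of $\sum_ig_i\circ(m_i-u_i)$ over all $g$ and all admissible $u$. Let $Z(A,n)$ be the infimum of this regret over learners. Thus $Z_k=Z(A_k,T/2^k)$.

The {\bf Fenchel conjugate} of a norm is the indicator of its dual ball, and the conjugate of an infimal convolution is the sum of the conjugates. Hence
\begin{equation}\label{eq:fenchel}
N_k(z):=\min_{a+b=z}\bigl(2^k|a|+\|b\|\bigr)=\max_{g\in A_k}g\circ z .
\end{equation}
This is the $K$-functional of interpolation theory~\cite{bl}. It prices a displacement $z$ that lasts for $2^k$ rounds: we move by $b$ and tolerate the error $a$.

The {\bf Bregman divergence} of a regularizer $R$ is $B_R(x,y)=R(x)-R(y)-\nabla R(y)\circ(x-y)$. For linear costs $c_t$, the {\bf Online Mirror Descent} update, including the projection, is
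\begin{equation}\label{eq:omd}
x_t=\argmin_{x\in K}\ \bigl[\eta\,c_t\circ x+B_R(x,x_{t-1})\bigr].
\end{equation}

The following lemma is what allows the drift metric to be unrelated to the two norms.

\begin{lemma}[Variation Lemma]\label{lem:var}
Let $(v_1,v_1'),\ldots,(v_j,v_j')$ be pairs of points of $K$, with $j\le n$. Suppose that every sequence formed by choosing one point from each pair, in order, is admissible. Then
\[
\sum_{i=1}^j\max_{g\in A}g\circ(v_i'-v_i)\le2Z(A,n).
\]
\end{lemma}

\begin{proof}
Let $g_i$ attain the $i$th maximum. Play $\pm g_i$ in round $i$, with independent uniform signs, and play $0$ after round $j$. Every learner has expected cost $0$. The comparator takes the better of $v_i$ and $v_i'$ in round $i$, and stays put after round $j$. Its expected cost in round $i$ is $-\frac12g_i\circ(v_i'-v_i)$.
\end{proof}

\section{The $0$-lookahead setting}
\label{sec:zero}

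\subsection{Warmup: One time scale}

The set $A_k$ consists of the costs that can be spread over $2^k$ rounds and are too small to be worth moving for. This gives the lower bound.

\begin{lemma}\label{lem:lower}
In both the $\zerola$ and the $\onela$ setting, every algorithm has regret at least $\max_kZ_k$. This holds for linear costs, even if the algorithm may play anywhere in $\R^d$.
\end{lemma}

\begin{proof}
We turn the algorithm into a learner for $(A_k,T/2^k)$. The learner predicts the current position $m$ of the algorithm. On receiving $g$, it gives the algorithm $2^k$ copies of the cost $g/2^k\in C$.

If the algorithm moves a total of $M$ in this block, then each of its points $x$ in the block satisfies $g\circ x\ge g\circ m-M$, because $\|g\|_\star\le1$. So its service cost plus movement in the block is at least $g\circ m$. An admissible comparator of the plain game, repeated within blocks, is admissible and has the same cost.
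\end{proof}

\subsection{A Fenchel dual for every time scale}

Let $A$ be either $A_0$ or $C$. Suppose we are given a learner $\cL_0$ for $(A,T)$, and a learner $\cL_k$ for $(A_k,T/2^k)$ for each $1\le k\le h$. Let $W>0$ be an upper bound on the sum of their regrets. We combine them into a $\zerola$ algorithm for linear costs $c_t\in A$, which we call the {\bf cascade}.

A {\em block} of level $k$ is one of the $T/2^k$ dyadic subintervals of $\{1,\ldots,T\}$ of length $2^k$. Let $p(I)$ be the parent of the block $I$. The learner $\cL_k$ plays one round for each block of level $k$. For the top block we set $m_{p(I)}=0$.

\begin{enumerate}
\item When a block $I$ of level $k$ begins, $\cL_k$ predicts $m_I$. Solve both sides of~\eqref{eq:fenchel} for $z=m_I-m_{p(I)}$. This gives $a_I$, $b_I$ and $g_I\in A_k$ with
\[
a_I+b_I=m_I-m_{p(I)},\qquad 2^k|a_I|+\|b_I\|=g_I\circ(m_I-m_{p(I)}).
\]
\item At step $t$, play $y_t=\sum_{I\ni t}b_I$ and receive $c_t$.
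\item When $I$ ends, give its learner the cost $\ell_I/6$, where
\[
\ell_I=\begin{cases}c_t+2g_I&\text{if }I=\{t\},\\ 2(g_I-g_{I'}-g_{I''})&\text{if $I$ has children }I',I''.\end{cases}
\]
\end{enumerate}

The sets $A_k$ are symmetric, convex and increasing in $k$, and $A_0\subseteq A$. So every learner receives legal costs. After every $T$ steps the cascade is restarted.

\begin{lemma}\label{lem:cascade}
Put $y_0=0$. For every $n$, all $c_1,\ldots,c_n\in A$ and every admissible $u$,
\[
\sum_{t=1}^n\bigl[c_t\circ(y_t-u_t)+\|y_t-y_{t-1}\|\bigr]\le10W\lceil n/T\rceil .
\]
\end{lemma}

\begin{proof}
Pad the last run with zero costs. It suffices to prove the bound $10W$ for one run of $T$ steps, with a final move back to $0$ included.

Each $b_I$ is added to the position once and removed once. So the movement is at most $2\sum_I\|b_I\|$. Telescoping along the blocks that contain $t$ gives $y_t=m_{\{t\}}-\sum_{I\ni t}a_I$, and hence $c_t\circ y_t\le c_t\circ m_{\{t\}}+\sum_{I\ni t}|a_I|$. A block of level $k$ contains $2^k$ steps. By Step 1, the service cost plus movement is therefore at most
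\begin{equation}\label{eq:cost}
\sum_tc_t\circ m_{\{t\}}+2\sum_Ig_I\circ(m_I-m_{p(I)}).
\end{equation}

For any points $v_I$, with $v_{p(I)}=0$ for the top block, collecting coefficients gives
\begin{equation}\label{eq:identity}
\sum_tc_t\circ v_{\{t\}}+2\sum_Ig_I\circ(v_I-v_{p(I)})=\sum_I\ell_I\circ v_I .
\end{equation}
Let $u_I$ be the comparator's point at the first step of $I$, with $u_{p(I)}=0$ for the top block. Apply~\eqref{eq:identity} to $m$ and to $u$, and subtract. We find that~\eqref{eq:cost} equals
\[
\sum_tc_t\circ u_t+\sum_I\ell_I\circ(m_I-u_I)+2\sum_Ig_I\circ(u_I-u_{p(I)}).
\]
The points $u_I$ of any one level form an admissible sequence. So the middle sum is at most $6W$.

For the last sum, fix a level $k<h$. Only right children contribute. For these, choosing one point from each pair $(u_{p(I)},u_I)$ gives a subsequence of $u$. By Lemma~\ref{lem:var}, the sum of $g_I\circ(u_I-u_{p(I)})$ over level $k$ is at most $2Z_k$. The same bound holds at level $h$, where there is the single pair $(0,u_1)$. Since $\sum_kZ_k\le W$, the last term is at most $4W$.
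\end{proof}

The points $y_t$ may lie far from $K$. We correct this by giving the cascade extra steps, each of which pays for itself.

\begin{theorem}\label{thm:zero}
Every $\zerola$ algorithm has regret at least $\max\{Z(C,T),Z_1,\ldots,Z_h\}$. Conversely, take learners as above with $A=C$, and put $\eps=20W/T$. Then there is a $\zerola$ algorithm that plays in $K_\eps$ and has regret at most $30W$.
\end{theorem}

\begin{proof}
The lower bound $Z(C,T)$ follows by ignoring movement, and the rest is Lemma~\ref{lem:lower}.

For the upper bound, consider the next point $y$ of the cascade in round $t$. If $y\notin K_\eps$, separation gives $c\in C$ with $c\circ(y-u)\ge\eps$ for all $u\in K$. Feed $c$ to the cascade and repeat. Once $y\in K_\eps$, play $x_t=y$ and feed the cascade a subgradient of $f_t$ at $y$.

Use the comparator $u_t$ in all steps of round $t$. After any $n$ steps, at least $n-T$ of them were extra steps. By Lemma~\ref{lem:cascade} and the triangle inequality, the part of~\eqref{eq:regret} accrued so far is at most
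\[
10W(n/T+1)-\eps(n-T)=30W-10Wn/T.
\]
It is also at least $-T\diam K_\eps$. So $n$ is bounded, every round terminates, and the regret is at most $30W$.
\end{proof}

\section{The $1$-lookahead setting}
\label{sec:one}

\subsection{Arbitrary norms}

Lookahead replaces the term $Z(C,T)$ by $Z_0$, which can be much smaller.

\begin{theorem}\label{thm:one}
Every $\onela$ algorithm has regret at least $\max_kZ_k$. Conversely, take learners for the plain games $(A_k,T/2^k)$, $0\le k\le h$, whose regrets sum to at most $W>0$. Put $\eps=20W/T$. Then:
\begin{enumerate}
\item[(i)] There is a $\onela$ algorithm that plays in $K_\eps$ and has regret at most $70W$.
\item[(ii)] If $\{|x|\le r\}\subseteq K\subseteq\{|x|\le D\}$ with $r>0$, there is one that plays in $K$ and has regret at most $(70+20D/r)W$.
\end{enumerate}
\end{theorem}

Letting $W$ decrease to $\sum_kZ_k$ gives~\eqref{eq:main}.

\begin{proof}
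The lower bound is Lemma~\ref{lem:lower}. For (i), run the cascade with $A=A_0$. We feed it each $f_t$ in fractions that sum to $1$.

Suppose that a fraction $s>0$ of $f_t$ remains, and let $y_i$ be the next point of the cascade. Compute
\[
\xi_i\in\argmin_{x\in K_\eps}\ \bigl[f_t(x)+2\|x-y_i\|\bigr],
\]
and let $F_i$ be the minimum value. By the optimality conditions, there are $c\in\partial f_t(\xi_i)$ and an outer normal $\nu_i$ of $K_\eps$ at $\xi_i$ such that $q_i=c+\nu_i$ satisfies
\[
\|q_i\|_\star\le2,\qquad q_i\circ(y_i-\xi_i)=2\|\xi_i-y_i\| .
\]
Put $\theta_i=\min\{s,1/(2+|\nu_i|_\star)\}$. Then $\theta_iq_i\in A_0$. Feed this vector to the cascade and decrease $s$ by $\theta_i$. When $s$ reaches $0$, let $i(t)$ be the step of this round with the smallest $F_i$, and play $x_t=\xi_{i(t)}$.

The set $K_\eps$ contains the ball of radius $\eps$ around $u_t$, so $\nu_i\circ(\xi_i-u_t)\ge\eps|\nu_i|_\star$. Together with $f_t(\xi_i)-f_t(u_t)\le c\circ(\xi_i-u_t)$, this gives
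\[
F_i-f_t(u_t)\le q_i\circ(y_i-u_t)-\eps|\nu_i|_\star .
\]
Consider the first $n$ steps, and let $t(i)$ be the round of step $i$. Every step that is not the last of its round has $\theta_i|\nu_i|_\star=1-2\theta_i$. Since $\sum_i\theta_i\le T$, we get $\sum_i\theta_i|\nu_i|_\star\ge n-3T$. Lemma~\ref{lem:cascade} now yields
\begin{align}
\sum_{i=1}^n\Bigl[\theta_i\bigl(F_i-f_{t(i)}(u_{t(i)})\bigr)+\|y_i-y_{i-1}\|\Bigr]
&\le10W(n/T+1)-\eps(n-3T)\nonumber\\
&=70W-10Wn/T.\label{eq:frac}
\end{align}
The left side is at least $-T\diam K_\eps$. So $n$ is bounded and every round terminates.

Route the move from $x_{t-1}$ to $x_t$ through $y_{i(t-1)}$ and $y_{i(t)}$, where $i(0)=0$. This gives
\[
\sum_t\bigl[f_t(x_t)+\|x_t-x_{t-1}\|\bigr]\le\sum_tF_{i(t)}+\sum_i\|y_i-y_{i-1}\|.
\]
Finally, $F_{i(t)}$ is at most the $\theta$-weighted average of the $F_i$ in round $t$. Thus~\eqref{eq:frac} proves (i).

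For (ii), note that $K_\eps\subseteq(1+\eps/r)K$. Play $x_t'=x_t/(1+\eps/r)\in K$. This does not increase the movement, and $|x_t-x_t'|=(\eps/r)|x_t'|\le\eps D/r$.
\end{proof}

For example, let $K$ be the Euclidean unit ball with Euclidean drift. Then
\[
Z(A,n)=\Theta\Bigl(\max_{g\in A}\|g\|_2\cdot\min\bigl\{n,\sqrt{n(1+L)}\bigr\}\Bigr).
\]
The upper bound comes from gradient descent or from predicting $0$, and the lower bound from random signs on a longest vector of $A$~\cite{zinkevich,zlz}. So on this body~\eqref{eq:main} is an explicit formula for every pair of norms.

\subsection{Regularizers with bounded gradient}
\label{sec:reg}

The bounded-gradient condition of~\cite{bera} extends to all norms when it is used inside the cascade. The relevant norm for strong convexity is
\[
|z|_\diamond=\max_{0\le k\le h}2^{-k/2}N_k(z)\ \le\ \sqrt{|z|\cdot\|z\|}.
\]

\begin{corollary}\label{cor:reg}
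Let the drift be measured in a norm, and let $\nabla R$ be bounded by $\alpha$ on $K$ in the dual of that norm. Let $R$ be $1$-strongly convex on $K$ with respect to $|\cdot|_\diamond$, and put $H=\max_{u\in K}B_R(u,0)$. Then Theorem~\ref{thm:one} holds with
\[
W=(h+1)\sqrt{2T(H+2\alpha L)},
\]
and all the learners are copies of $\omd$ with the same regularizer and step size.
\end{corollary}

\begin{proof}
Every $g\in A_k$ has norm at most $2^{k/2}$ in the dual of $|\cdot|_\diamond$. So the usual one-step inequality for $\omd$, started at $0$, reads
\[
\eta\,g_i\circ(m_i-u_i)\le B_R(u_i,m_i)-B_R(u_i,m_{i+1})+\eta^22^k/2 .
\]
Replacing $u_i$ by $u_{i+1}$ changes $B_R(\cdot,m_{i+1})$ by at most $2\alpha\rho(u_i,u_{i+1})$. Summing over $T/2^k$ rounds bounds the regret by $(H+2\alpha L)/\eta+\eta T/2$ at every level. Now optimize $\eta$.
\end{proof}

The reduction also gives guarantees of the $\alpha$-unfair type used in~\cite{bcns,bera}. Suppose that $\cL_k$ has regret at most $W_k+\alpha\cdot\mathrm{drift}(u)$ against every $u$, and let $W=\sum_kW_k$. The proofs of Lemmas~\ref{lem:var} and~\ref{lem:cascade} carry the extra term along. For any number $T'$ of rounds, \eqref{eq:frac} then bounds the total cost by
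\[
\sum_tf_t(u_t)+10(h+1)\alpha\cdot\mathrm{drift}(u)+3\eps T'+10W.
\]
If drift is measured in the movement norm and every $f_t\ge\gamma>0$ on $K$, this algorithm plays in $K_\eps$ and has competitive ratio $\max\{1+3\eps/\gamma,\,10(h+1)\alpha\}$.

\subsection{Mirror descent is not universal}

We now show that a single copy of $\omd$ cannot replace the cascade. By Kashin's theorem~\cite{kashin}, there is an absolute constant $\kappa>0$ such that every $\R^d$ has a subspace $E$ with
\[
\dim E\ge d/2,\qquad\|g\|_1\ge\kappa\sqrt d\,\|g\|_2\quad\text{for all }g\in E.
\]
Let $P$ be the orthogonal projection onto $E$. Our instance is
\begin{equation}\label{eq:instance}
K=[-1,1]^d,\qquad|x|=\|x\|_\infty,\qquad\|x\|=2\|x\|_\infty+\sqrt d\,\|Px\|_2,\qquad L=0.
\end{equation}

Call an algorithm {\bf order-oblivious} if, on linear costs, $x_t$ depends only on the multiset $\{c_1,\ldots,c_t\}$. This includes following the regularized leader with time-varying regularizers. It also includes the means of perturbed-leader and exponential-weights algorithms.

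In the update~\eqref{eq:omd}, we allow any $R$ that is continuous and strictly convex on $K$, and differentiable in the interior of $K$ and at all iterates. This covers both shifted regularizers and regularizers whose gradient blows up at the boundary.

\begin{theorem}\label{thm:sep}
Consider the $\onela$ problem~\eqref{eq:instance}, with $T\ge2$ and all points required to lie in $K$.
\begin{enumerate}
\item[(i)] Some algorithm has regret $O(\sqrt{dT})$.
\item[(ii)] Every order-oblivious algorithm has regret $\Omega(\min\{T,d^{3/4}\sqrt T\})$.
\item[(iii)] If $d$ is large enough and $T\ge d^5$, then $\omd$ with any $R$ and $\eta$ has regret $\Omega(d^{3/4}\sqrt T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\tau=2^k$. Every $g\in A_k$ can be written as $g'+g''$ with $\|g'\|_1\le2$, $g''\in E$ and $\|g''\|_2\le\sqrt d$. Also $\|g''\|_1\le\tau+2\le3\tau$, so $\|g''\|_2\le3\tau/(\kappa\sqrt d)$. Gradient descent on the cube gives
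\[
Z_k\le\sqrt{dT/\tau}\,\max_{g\in A_k}\|g\|_2\le\sqrt{dT}\left(\frac2{\sqrt\tau}+\min\Bigl\{\sqrt{d/\tau},\ \frac3\kappa\sqrt{\tau/d}\Bigr\}\right).
\]
These bounds sum to $O(\sqrt{dT})$. Apply Theorem~\ref{thm:one}(ii) with $r=D=1$.

For the lower bounds, let $\mu(z)=\|z\|_\infty+\sqrt d\,\|Pz\|_2$. If $\|c_t\|_1\le1$, then $c_t\circ x_t\ge c_t\circ x_{t-1}-\|x_t-x_{t-1}\|_\infty$. So an algorithm with regret at most $G>0$ satisfies
\begin{equation}\label{eq:basic}
\sum_tc_t\circ x_{t-1}+\Bigl\|\sum_tc_t\Bigr\|_1+\sum_t\mu(x_t-x_{t-1})\le G .
\end{equation}

(ii) Put $\beta=2^{18}G/T$. We may assume $\beta<1$, since otherwise $G=\Omega(T)$. Draw $\theta$ uniformly from $[-\beta,\beta]^d$. Given $\theta$, the costs are independent: $c_t=-s_te_{i_t}$, where $i_t$ is a uniform coordinate and $s_t\in\{\pm1\}$ has mean $\theta_{i_t}$.

Let $u=\sgn\theta$ and $r_t=\frac1d\E[\theta\circ(u-x_t)]\ge0$. Then $\E[c_t\circ(x_{t-1}-u)]=r_{t-1}$. Taking expectations in~\eqref{eq:basic}, we find some $1\le t<T$ with
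\begin{equation}\label{eq:goodt}
r_t+\E\,\mu(x_t-x_{t-1})\le2G/T=2^{-17}\beta .
\end{equation}
We bound $\E[\theta\circ Px_t]$ from both sides.

First, $\E[\theta\circ Pu]=\frac\beta2\tr P\ge\beta d/4$. Also $\theta\circ(u-x_t)=\sum_i|\theta_i|\,|u_i-x_{t,i}|$. Splitting according to whether $|\theta_i|<\beta/512$ gives
\[
\frac1d\,\E\|u-x_t\|_2^2\le\frac4{512}+\frac{1024\,r_t}\beta\le\frac1{64}.
\]
Since $\|\theta\|_2\le\beta\sqrt d$, the Cauchy--Schwarz inequality yields $\E[\theta\circ Px_t]\ge\beta d/8$.

Next, integration by parts gives $\E[\theta_i\varphi(\theta)]=\E[\frac12(\beta^2-\theta_i^2)\,\partial_i\varphi(\theta)]$ for every polynomial $\varphi$. Apply this to $\varphi(\theta)=\E[(Px_t)_i\mid\theta]$. The derivative in $\theta_i$ of the log-likelihood of the first $t$ costs is $\sum_{j\le t:\,i_j=i}(s_j-\theta_i)/(1-\theta_i^2)$. Summing over $i$, we get
\[
\E[\theta\circ Px_t]=\sum_{j=1}^t\E\bigl[\omega(\theta_{i_j})(s_j-\theta_{i_j})(Px_t)_{i_j}\bigr],
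\qquad\omega(a)=\frac{\beta^2-a^2}{2(1-a^2)}\in\Bigl[0,\frac{\beta^2}2\Bigr].
\]
The algorithm is order-oblivious, so all $t$ terms equal the last one. The last term would vanish if $x_t$ were replaced by $x_{t-1}$. Hence, by~\eqref{eq:goodt},
\[
\E[\theta\circ Px_t]\le T\beta^2\,\E\|P(x_t-x_{t-1})\|_2\le2\beta^2G/\sqrt d .
\]
Comparing the two bounds gives $d^{3/2}\le16\beta G=2^{22}G^2/T$.

(iii) Projections make $\omd$ depend on the order of the costs, so (ii) does not apply. The proof is in Appendix~\ref{app:omd}.
\end{proof}

\appendix
\bigskip
\noindent{\large\bf Appendix}

\section{The Lower Bound for Mirror Descent}
\label{app:omd}

We prove Theorem~\ref{thm:sep}(iii). Low regret forces the Fenchel conjugate of $R$ to grow quickly, while low movement forces it to have little curvature along $E$. We show that these two requirements conflict.

Absorb $\eta$ into $R$, and subtract an affine function so that $R(0)=0$ and $\nabla R(0)=0$. Then $R\ge0$. Suppose that the regret is at most $G$, where
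\[
G=\bigl\lfloor d^{3/4}\sqrt T/200\bigr\rfloor,\qquad\text{and put}\qquad\delta=2G/T,\qquad r=\bigl\lfloor T/(400G)\bigr\rfloor .
\]
For large $d$ and $T\ge d^5$ we have $d\le r\le G\le T/8$ and $2r\delta\le0.01$. Since $\omd$ does not move on zero costs, \eqref{eq:basic} holds for all sequences of at most $T$ costs.

Let $\Phi(w)=\max_{x\in K}[w\circ x-R(x)]$, and let $X(w)$ be the unique maximizer. Then $X=\nabla\Phi$ is continuous, $X(0)=0$, and $0\le\Phi(w)\le\|w\|_1$.

\begin{claim}\label{cl:growth}
$\Phi(w)\ge\frac34\|w\|_1-8G$ for all $w$.
\end{claim}

\begin{proof}
Repeat a cost $c$ with $\|c\|_1=1$ for $4G$ rounds. By~\eqref{eq:basic}, $\sum_{t=0}^{4G-1}(c\circ x_t+1)\le G$. So $-c\circ x_t\ge\frac34$ for some $t<4G$.

The optimality condition for~\eqref{eq:omd} is $\nabla R(x_s)=\nabla R(x_{s-1})-c-\nu_s$, where $\nu_s$ is an outer normal of the cube at $x_s$. In particular $\nu_s\circ x_s=\|\nu_s\|_1$. Expanding the divergences gives
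\[
(c+\nu_s)\circ x_s=B_R(0,x_{s-1})-B_R(0,x_s)-B_R(x_s,x_{s-1}).
\]
Since $x_0=0$, the right sides for $s\le t$ sum to at most $0$. Hence $\sum_{s\le t}\|\nu_s\|_1\le t$, and so $\|\nabla R(x_t)\|_1\le2t$. By convexity, $R(x_t)\le\nabla R(x_t)\circ x_t\le8G$.

As $c$ was arbitrary, the closed convex set $\{x\in K:R(x)\le8G\}$ has support function at least $\frac34\|\cdot\|_1$. The claim follows.
\end{proof}

A {\em route} of length $n$ is a sequence $0=w_0,\ldots,w_n$ with $\|w_j-w_{j-1}\|_1\le1$ and with every $X(w_j)$ in the interior of $K$. Call $w$ {\em safe} if it ends a route of length at most $T/4$ and $\|X(w)\|_\infty\le\frac34$.

\begin{claim}\label{cl:stable}
Let $w$ be safe, $\|z-w\|_1\le2r$ and $\|c\|_1\le1$. Then
\[
\|X(z)-X(w)\|_\infty\le0.01,\qquad\mu\bigl(X(z+c)-X(z)\bigr)\le\delta .
\]
\end{claim}

\begin{proof}
If $X(w_j)$ is interior, then $\nabla R(X(w_j))=w_j$. So along a route, the costs $c_j=w_{j-1}-w_j$ make $\omd$ play $x_j=X(w_j)$. Convexity of $\Phi$ gives $\sum_jc_j\circ x_{j-1}\ge-\Phi(w_n)\ge-\|w_n\|_1$. By~\eqref{eq:basic}, the total $\mu$-movement along any route of length at most $T$ is therefore at most $G$.

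Suppose that $v$ ends a route of length at most $T/2$, and that $\|X(v)\|_\infty\le0.8$. If $X(v+c)$ is interior, extend the route by alternating between $v+c$ and $v$ for $T/2$ steps. This shows $\mu(X(v+c)-X(v))\le\delta$.

Moreover, $X(v+c)$ must be interior. Otherwise continuity gives $s\in(0,1)$ with $\|X(v+sc)-X(v)\|_\infty=0.1>\delta$. The point $X(v+sc)$ is then interior, which contradicts the previous paragraph.

Now walk from $w$ to $z$ in $2r$ equal steps, and apply this inductively. The route has length at most $T/4+2r\le T/2$, and $X$ changes by at most $2r\delta\le0.01$ in the $\ell_\infty$-norm. A last application with $v=z$ finishes the proof.
\end{proof}

We smooth $\Phi$ by setting $\bar\Phi(z)=\E\,\Phi(z+\zeta)$, where $\zeta$ is uniform on $[-\frac12,\frac12]^d$. This function is convex and twice continuously differentiable, with
\[
\nabla\bar\Phi(z)=\E\,X(z+\zeta),\qquad
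\nabla^2\bar\Phi(z)\,e_i=\E\bigl[X(z+\zeta^{i,+})-X(z+\zeta^{i,-})\bigr].
\]
Here $\zeta^{i,\pm}$ is $\zeta$ with its $i$th coordinate replaced by $\pm\frac12$. If $w$ is safe and $\|z-w\|_1\le r$, Claim~\ref{cl:stable} gives
\begin{equation}\label{eq:flat}
\|\nabla\bar\Phi(z)-X(w)\|_\infty\le0.01,\qquad
\tr\bigl(P\nabla^2\bar\Phi(z)\bigr)\le\sqrt d\,\delta\le\frac{d^2}{20000\,G}.
\end{equation}

We compare $\bar\Phi$ with the function
\[
\psi(z)=\frac14\sum_i\Bigl(\sqrt{z_i^2+\sigma^2}-\sigma\Bigr),\qquad\sigma=72G/d,
\]
which is $\frac14$-Lipschitz in $\ell_1$. Let $\Xi=\psi-\bar\Phi$. We have $\bar\Phi\ge\Phi$ by Jensen's inequality, and $\bar\Phi(0)\le\E\|\zeta\|_1=d/4$. With Claim~\ref{cl:growth}, this gives
\begin{equation}\label{eq:range}
\Xi(0)\ge-G/4,\qquad\Xi(z)\le8G-\tfrac12\|z\|_1\quad\text{for all }z .
\end{equation}

\begin{claim}\label{cl:climb}
Let $w$ be safe, with $\Xi(w)\ge\Xi(0)$ and $\|\nabla\bar\Phi(w)\|_\infty\le0.52$. Then there is $w'$ with
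\[
\|w'-w\|_1\le r,\qquad\|\nabla\bar\Phi(w')\|_\infty\le0.52,\qquad\Xi(w')\ge\Xi(w)+\frac{r^2}{10^4G}.
\]
\end{claim}

\begin{proof}
Let $Q$ be the $\ell_1$-ball of radius $r$ around $w$. By~\eqref{eq:flat}, each coordinate of $\nabla\bar\Phi$ varies by at most $0.02$ on $Q$.

Suppose first that $\|\nabla\bar\Phi(w)\|_\infty\ge\frac12$. Let $w'$ minimize $\bar\Phi$ over $Q$. Moving along a single coordinate already decreases $\bar\Phi$ by at least $0.48r$. So $\Xi(w')-\Xi(w)\ge0.23r$, which suffices since $r\le G$. By the optimality of $w'$ and the monotonicity of $\nabla\bar\Phi$,
\[
r\|\nabla\bar\Phi(w')\|_\infty=\nabla\bar\Phi(w')\circ(w-w')\le\nabla\bar\Phi(w)\circ(w-w')\le0.52\,r .
\]

Now suppose that $\|\nabla\bar\Phi(w)\|_\infty<\frac12$. The gradient bound then holds throughout $Q$. By~\eqref{eq:range}, every $z\in Q$ has $\|z\|_1\le18G$. So at most $d/4$ of its coordinates exceed $\sigma$ in absolute value. On the other coordinates $\partial_i^2\psi(z)\ge1/(12\sigma)$, and the corresponding entries $P_{ii}$ sum to at least $d/4$. The Hessian of $\psi$ is diagonal and nonnegative. Hence, on $Q$,
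\[
\tr(P\nabla^2\Xi)\ge\frac{d^2}{3456\,G}-\frac{d^2}{20000\,G}\ge\gamma:=\frac{d^2}{5000\,G}.
\]
The left side is the Laplacian of $\Xi$ along $E$. So $\Xi(z)-\gamma\|z-w\|_2^2/(2d)$ is subharmonic on the Euclidean ball of radius $r/\sqrt d$ around $w$ in $w+E$. This ball lies in $Q$. By the maximum principle, some point $w'$ of its boundary has $\Xi(w')\ge\Xi(w)+\gamma r^2/(2d^2)$, as required.
\end{proof}

Start at $w=0$, which satisfies the hypotheses of Claim~\ref{cl:climb}, and apply the claim $\lfloor T/(4r)\rfloor$ times. Each application extends the route by $r$ steps. By Claim~\ref{cl:stable} and~\eqref{eq:flat}, each new point has $\|X(w')\|_\infty\le0.54$, so it is again safe.

The total increase in $\Xi$ is $\Omega(Tr/G)=\Omega(T/d^{3/2})$. By~\eqref{eq:range}, it is at most $9G=O(d^{3/4}\sqrt T)$. Thus $T=O(d^{9/2})$, which contradicts $T\ge d^5$ for large $d$. So the regret exceeds $G$. \hfill$\Box$

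\section{Limits of the Characterization}
\label{app:examples}

\subsection{The logarithmic factor}

Let $T=4^d$, $L=0$ and $K=[-1,1]^d$, with
\[
|x|=\sum_{j=1}^d2^{-j}|x_j|,\qquad\|x\|=\sum_{j=1}^d2^j|x_j|.
\]
Then $A_k$ is the box $|g_j|\le\min\{2^{k-j},2^j\}$. Gradient descent in each coordinate gives
\[
Z_k\le\sqrt T\sum_j2^{-|j-k/2|}\le3\sqrt T.
\]

Now play in all coordinates at once. In coordinate $j$, use the cost $\pm2^{-j}$, with an independent uniform sign for each block of $4^j$ rounds. Apply the argument of Lemma~\ref{lem:lower} to each coordinate. It shows that every algorithm has nonnegative expected cost, movement included.

The expected absolute value of a sum of $n$ independent signs is at least $\sqrt{n/2}$. So the best fixed point of $K$ has expected cost at most $-\sqrt{T/2}$ in each coordinate. Therefore $V\ge d\sqrt{T/2}=\Omega(\log T)\cdot\max_kZ_k$.

\subsection{The slack around $K$}

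Let $L=0$ and $K=\{(s,s):-1\le s\le1\}$. For a small $\delta>0$, take
\[
|x|=|x_1|+\delta|x_2|,\qquad\|x\|=\delta|x_1|+T|x_2|.
\]
Predicting $0$ shows that $Z_k\le2\delta T$ for every $k$.

Choose one uniform sign, and play the cost $\pm x_1$ in all $T$ rounds. An algorithm confined to $K$ pays at least as much for moving as it gains in service cost. The best fixed point has cost $-T$. So such an algorithm has regret at least $T$, however small $\delta$ is.

\end{document}
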